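\documentclass{article}

\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{A short proof of two upper bounds for Fisher's exact test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
A search for dependency rules can require millions of applications of
Fisher's exact test. H\"am\"al\"ainen showed that the $p$-value has two
upper bounds that are cheap to compute: a finite geometric sum and a
rational function of the lift. We give a simpler proof of this theorem.
When the contingency table of relative frequencies is multiplied by the
lift $\gamma$, it turns into a table of two independent events with an
excess of $\gamma-1$ in one cell. The rational function can be read from
that cell, which removes the polynomial calculation of the original
proof. The same table gives the known accuracy guarantees in a few lines.
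\end{abstract}

\section{Introduction}

In dependency rule mining, a candidate rule $X\rightarrow A$ is judged by
its four counts
\[
a=m(XA),\qquad b=m(X\neg A),\qquad c=m(\neg XA),\qquad d=m(\neg X\neg A)
\]
in a data set of $n=a+b+c+d$ rows (see Table~\ref{notations}). The
dependency is positive if $P(XA)>P(X)P(A)$, that is, if the lift $\gamma$
exceeds one. Fisher's exact test then assigns it the $p$-value
\begin{equation}
\label{pF}
p_F=\sum_{i=0}^{J}p_i,\qquad
p_i=\frac{\binom{a+b}{a+i}\binom{c+d}{d+i}}{\binom{n}{a+c}},\qquad
J=\min\{b,c\}.
\end{equation}

The length of this sum can grow linearly with $n$, which is costly when
the candidates are numerous. The $\chi^2$-approximation is fast, but it
is unreliable for skewed tables \cite{agresti}. H\"am\"al\"ainen
\cite{ham14,ham16} therefore proposed to replace $p_F$ by upper bounds
that need only its first term or terms. Her main theorem
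\cite[Theorem~3]{ham14} gives two such bounds. Certified bounds for
larger tables have since been studied by Abraham \cite{abraham}.

The proof in \cite{ham14} has two parts. The first compares the sum
(\ref{pF}) with a geometric series. This is a classical device, found for
the binomial distribution in \cite[Section~VI.3]{feller} and for other
discrete distributions in \cite{klar}, and we use it too. The second part
converts the result into a function of the lift by substitution,
expansion and a further estimate. Two later remarks in the same paper
point to a shorter route: the bound is related there to the odds ratio
$ad/bc$, and $p_1/p_0$ is compared with $bc/ad$. We borrow that
comparison. It still leaves the conversion to the lift to be done.

In this paper, we prove the full theorem with that conversion replaced by
one observation. A contingency table is usually described as a table of
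independence with the leverage $\delta$ added to two cells and subtracted
from the other two (see e.g.\ \cite[Figure~2]{tutorial}). Our idea is to
multiply the table by the lift first. It then differs from a table of
independence in one cell only, and the odds ratio is obtained by
cancelling a common factor.

Section~\ref{secub} contains the proof and its consequences for the
approximation error. Section~\ref{seceval} gives an example and compares
the proof with the earlier arguments, and Section~\ref{secconcl}
concludes.

\begin{table}
\caption{Notation.}
\label{notations}
\begin{center}
\small
\begin{tabular}{ll}
$X$, $A$&antecedent and consequent of the rule\\
$m(Z)$&number of rows on which $Z$ holds\\
$P(Z)=m(Z)/n$&proportion of such rows\\
$\gamma=P(XA)/(P(X)P(A))$&lift\\
$\delta=P(XA)-P(X)P(A)$&leverage\\
$q_i=p_i/p_{i-1}$&ratio of successive terms ($q_1=0$ if $J=0$)\\
\end{tabular}
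\end{center}
\end{table}

\section{Upper bounds}
\label{secub}

We begin with the main theorem. Its proof uses nothing beyond the
definition (\ref{pF}).

\begin{theorem}[H\"am\"al\"ainen]
\label{main}
If $\gamma>1$, then
\[
p_F\leq p_0\,\frac{1-q_1^{J+1}}{1-q_1}
\leq p_0\left(1+\frac{1-P(A)\gamma-P(X)\gamma+P(X)P(A)\gamma^2}{\gamma-1}\right).
\]
\end{theorem}

\begin{proof}
Let $u=\gamma P(A)=P(A\mid X)$ and $v=\gamma P(X)=P(X\mid A)$. Both lie in
$(0,1]$, and the last numerator in the theorem is $w=(1-u)(1-v)\in[0,1)$.
Multiplied by $\gamma/n$, the table of counts has first row sum $v$,
first column sum $u$, first entry $\gamma P(XA)=uv$ and total $\gamma$.
Thus it is the table of two independent events of probabilities $v$ and
$u$, with the excess $\gamma-1$ in the last cell:
\begin{equation}
\label{scaled}
\frac{\gamma}{n}\begin{pmatrix}a&b\\ c&d\end{pmatrix}
=\begin{pmatrix}uv&(1-u)v\\ u(1-v)&w+(\gamma-1)\end{pmatrix}.
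\end{equation}
For $1\leq i\leq J$, the binomial coefficients in (\ref{pF}) give
$q_i=\frac{b-i+1}{a+i}\cdot\frac{c-i+1}{d+i}$. Hence, by (\ref{scaled}),
\begin{equation}
\label{ratio}
q_i\leq q_1\leq\frac{bc}{ad}=\frac{w}{w+(\gamma-1)}=:r<1,
\end{equation}
and therefore
\[
\frac{p_F}{p_0}\leq\sum_{i=0}^{J}q_1^{\,i}\leq\sum_{i=0}^{\infty}r^i
=1+\frac{w}{\gamma-1}.\qedhere
\]
\end{proof}

As in \cite{ham14}, we call the finite geometric sum $ub2$ and the lift
bound $ub1$, so that $p_F\leq ub2\leq ub1$. Table (\ref{scaled}) explains
the form of $ub1$. The fraction $w/(\gamma-1)$ compares the two parts of
the last cell: the part that independence accounts for, and the excess.

The remaining results are not needed for Theorem~\ref{main}. They show
that the accuracy guarantees of \cite[Theorems~4 and~6,
Corollary~5]{ham14} also simplify, since they now come down to $w\leq 1$.

\begin{theorem}
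\label{errors}
If $\gamma>1$, then
\[
ub1-p_F\leq\frac{p_0}{\gamma-1}
\qquad\text{and}\qquad
ub2-p_F\leq p_0\,\frac{q_1^2}{1-q_1}\leq\frac{p_0}{\gamma(\gamma-1)}.
\]
\end{theorem}

\begin{proof}
The first claim follows from $p_F\geq p_0$ and $w\leq 1$. The sums $ub2$
and $p_F$ agree in their terms of index at most one, so their difference
is at most $p_0\sum_{i\geq 2}q_1^{\,i}$. Finally, $w\leq 1$ in
(\ref{ratio}) gives $q_1\leq r\leq 1/\gamma$.
\end{proof}

\begin{corollary}
The error of $ub1$ is at most $p_0$ if $\gamma\geq 2$, and the error of
$ub2$ is at most $p_0$ if $\gamma\geq(1+\sqrt{5})/2$.
\end{corollary}

\begin{proof}
The conditions say that $\gamma-1\geq 1$ and $\gamma(\gamma-1)\geq 1$,
respectively.
\end{proof}

For a weak dependency, one can sum more terms exactly before applying the
bound. This gives the general form \cite[Theorem~7]{ham14}, whose error
bound is stated there with $p_0$ in place of $p_l\leq p_0$.

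\begin{theorem}
If $\gamma>1$ and $0\leq l<J$, then
\[
p_F\leq\sum_{i=0}^{l-1}p_i+p_l\,\frac{1-q_{l+1}^{J-l+1}}{1-q_{l+1}},
\]
and the two sides differ by at most $p_l\,q_{l+1}^2/(1-q_{l+1})$.
\end{theorem}

\begin{proof}
The counts $(a+l,\,b-l,\,c-l,\,d+l)$ have the original margins, lift at
least $\gamma$, and $p$-value $p_l+\dots+p_J$. Apply Theorems~\ref{main}
and~\ref{errors} to them.
\end{proof}

\section{Evaluation}
\label{seceval}

As an example, let $(a,b,c,d)=(3,2,3,12)$. Then $n=20$, $\gamma=2$,
$u=0.6$, $v=0.5$ and $w=0.2$, and (\ref{scaled}) reads
\[
\frac{1}{10}\begin{pmatrix}3&2\\ 3&12\end{pmatrix}
=\begin{pmatrix}0.3&0.2\\ 0.3&0.2+1\end{pmatrix}.
\]
The last cell gives $ub1/p_0=1+0.2/1=1.2$. Since $J=2$, $q_1=3/26$ and
$q_2=1/35$, we also have $p_F/p_0\approx 1.119$ and
$ub2/p_0\approx 1.129$.

We next compare the arguments, using the arXiv text \cite{ham14} (the
journal version \cite{ham16} was not available to us). All of them use
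the formula for $q_i$ and a geometric series. They differ in how they
arrive at the lift.

The original proof writes the four counts in terms of $n$, $P(X)$, $P(A)$
and $\gamma$, and substitutes them into $q_1/(1-q_1)$. It expands the
numerator into four terms and the denominator into seven. It then removes
five of the seven by a separate inequality.

The shortest alternative known to us is assembled from the two remarks in
\cite{ham14} mentioned in the introduction. One passes from $q_1$ to
$bc/ad$, obtains the bound $p_0(1+bc/(ad-bc))$, and converts it with the
three identities
\[
ad-bc=n^2\delta,\qquad \delta=P(X)P(A)(\gamma-1),\qquad bc=n^2P(X)P(A)\,w.
\]
For the error bounds, \cite{ham14} proves $bc/ad\leq 1/\gamma$ by one more
polynomial inequality.

In the present proof, table (\ref{scaled}) takes the place of the three
identities and also yields this last inequality. The table is filled in
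from its margins. No product of two cells is expanded, and neither the
determinant nor the leverage appears. The saving over the assembled
argument is naturally smaller than the saving over the original one,
because the step through $bc/ad$ is common to both short proofs.

\section{Conclusions}
\label{secconcl}

We have proved both of H\"am\"al\"ainen's upper bounds for every positive
dependency from a single rescaling of the contingency table. The bounds
are hers, and the comparison with a geometric series is classical. Our
contribution is to use the table (\ref{scaled}), in which the whole
dependency is an excess of $\gamma-1$ in one cell. The lift bound and the
thresholds $2$ and $(1+\sqrt{5})/2$ for its family of approximations all
follow from that cell.

\end{document}
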